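# Cancellation makes polynomial networks robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the smallest Lipschitz constant with which a two-layer network with $k$ neurons and a polynomial activation of degree $p$ can fit $n$ generic points in dimension $d$. Bubeck, Li and Nagaraj showed that for $p=2$ it is at least of order $\sqrt{nd}/k$, which exceeds their conjectured law $\sqrt{n/k}$. We show that the natural extension of this bound to higher degree is false for every $p\ge3$, although it holds for networks whose neurons do not cancel. For $p\ge6$ and $n\ge d^{p-1}$ we find the whole tradeoff up to constant factors: it is $\sqrt{n/k}$, from $k\approx n/d$ to the saturation width $d^{p-1}$. For narrow networks, $k\le d$, the answer is $\sqrt{nd}/k$ in every degree $p\ge2$. The optimal wide networks are built from a fast algorithm for subset convolution.

## 1 Introduction

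Let $\psi$ be a polynomial of degree $p\ge2$, and let $\mathcal F_k(\psi)$ consist of the functions
$$f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell),\qquad x\in\mathbb R^d,$$
with arbitrary real weights. For a data set $(x_i,y_i)_{i\in[n]}$ with inputs on the unit sphere, put
$$L_k=\inf\{\mathrm{Lip}(f): f\in\mathcal F_k(\psi),\ f(x_i)=y_i\ \text{ for all } i\in[n]\},$$
where $\mathrm{Lip}$ is the Euclidean Lipschitz constant on $\mathbb S^{d-1}$.

Bubeck, Li and Nagaraj [BLN21] conjectured that, on generic data, size and robustness trade off at the rate $\sqrt{n/k}$. For polynomial activations they proved two lower bounds on the Lipschitz constant over the unit ball. The first is $\sqrt{n/d^{p-1}}$. It agrees with the conjecture at $k\approx d^{p-1}$, where the network can express every polynomial of degree $p$. The second is $\sqrt{nd}/k$, for $\psi(t)=t^2$. It is *larger* than the conjectured rate as soon as $k\ll d$.

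Is this excess a property of polynomial activations, or only of degree two? Consider $d^{p-1}\le n\le d^p$, the range of sample sizes that calls for degree $p$. Both bounds are instances of the formula
$$\frac{\sqrt{n\,d^{p-1}}}{k}. \tag{1}$$
There are two good reasons to believe that (1) is the truth. A simple construction attains it (Section 3.1). Moreover, a network $\sum_\ell a_\ell(w_\ell\cdot x)^p$ cannot beat it unless some neuron is much steeper than the whole network (Section 4.3).

Our main contribution is to show that (1) is nevertheless wrong for every $p\ge3$, and that for $p\ge 6$ the right answer is $\sqrt{n/k}$. Cancellation between large neurons improves robustness by a power of the dimension.

Work since [BLN21] has mostly concerned lower bounds. Bubeck and Sellke [BS21] proved the law up to a logarithm for general models with polynomially bounded parameters, and matched it with sums of radial bumps. Shmalo [Sh26] removed the bound on the weights for piecewise-linear activations, using the fact that distinct kinks cannot cancel. Even and Massoulié [EM21] extended the first polynomial bound of [BLN21] to anisotropic data. Bombari, Kiyani and Mondelli [BKM23] bound the sensitivity of tangent-kernel models at a random test point. The closest upper bound on $\mathrm{Lip}$ for polynomial networks that we know is [BLN21, Theorem 2]. It gives an approximate fit, for even $p$, at the single width $k\approx d^{p-1}$.

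**A corollary.** Take $\psi(t)=t^6$, $n=d^5$ and $k=Cd^4$, which is the least possible width up to a constant. Formula (1) predicts a Lipschitz constant of order $d$. The truth is $\sqrt d$.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ may change from line to line. They depend only on $p$, and on $q,\theta,A$ where these appear. We write $a\asymp b$ for $cb\le a\le Cb$.

**Generic data.** Throughout, the $x_i$ are uniform on $\mathbb S^{d-1}$, the $y_i$ are uniform signs, and all are independent. The degree is fixed. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over the stated range of $n$ and $k$.

## 2 A law of robustness for polynomial activations

**Theorem 1.** *Let $\psi$ have degree $p\ge2$, let $k\le d^{p-1}$, and let $\max(k,d^{1.01})\le n\le c\,kd$. With high probability:*

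*(a) if $k\le d$, then $L_k\asymp\sqrt{nd}/k$;*

*(b) if $\log_dk\in[1.69,\,2]\cup[2.45,\,3]\cup[3.21,\,\infty)$, then $L_k\asymp\sqrt{n/k}$.*

The fit is exact, and the upper bounds hold on the whole unit ball. The condition $n\le c\,kd$ is needed, up to the value of $c$, to fit the data at all. For $d^{p-1}\le n\le c\,d^p$, widths beyond $d^{p-1}$ gain at most a constant factor, by Theorem 5 below.

**Two regimes.** Part (a) says that the quadratic bound of [BLN21] is sharp, and that it governs narrow networks of every degree. Part (b) establishes both directions of the conjectured law for wide polynomial networks. If $p\ge6$ and $n\ge d^{p-1}$, every admissible width is at least $d^4$, so part (b) gives the entire tradeoff.

For $p=3,4,5$, part (b) covers only the upper part of the range of widths. On the rest we still improve on (1) by a power of $k$.

**Theorem 2.** *Let $\psi$ have degree $p\ge3$, and let $k\le d^{p-1}\le n\le c\,kd$. With high probability,*
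$$L_k\le C\max\Big(\sqrt{n/k},\ \sqrt{n\,d^{p-1}}\big/k^{1.09}\Big).$$

**The upper bounds (Section 3).** The proof of the quadratic bound uses that the nuclear norm of a matrix is at most its rank times its operator norm. This is known to fail for tensors, the matrix multiplication tensor being a counterexample [De16]. To reach $\sqrt{n/k}$ we need much more. We need about $k$ polynomial features which cost $O(1)$ neurons each, and whose feature vector is nowhere much longer than at a typical point. Their construction, Theorem 4, is the main new step.

The model for such lossless savings is Coppersmith's rectangular matrix multiplication [Co82]. We use instead the subset convolution of Björklund, Husfeldt, Kaski and Koivisto [BHKK07], as an approximate algorithm in the sense of [BCRL79]. Our building block is a close relative of Strassen's tensor [St87].

**The lower bounds (Section 4).** We need bounds that allow arbitrary weights and lose no logarithm. They follow from standard tools.

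**Further open problems.** We do not determine $L_k$ when $\log_dk$ lies in $(1,1.69)$, $(2,2.45)$ or $(3,3.21)$. Improving the exponents in Theorem 4 would shrink these windows. Our results are asymptotic existence statements, and we do not know whether gradient-based training can find the cancellations they require.

## 3 Smooth interpolation

Section 3.1 reduces interpolation to a property of multilinear maps, and Section 3.2 proves the reduction. Section 3.3 constructs the maps, and Section 3.4 chooses the parameters.

### 3.1 The simplest case: full tensor features

The *rank* of a $q$-linear map $Q:(\mathbb R^m)^q\to\mathbb R^K$ is the least number of terms in a representation $Q(\xi)=\sum_r v_r\prod_{j=1}^q(w_{r,j}\cdot\xi^j)$. We call $Q$ *$A$-flat* if, for $\xi=(\xi^1,\dots,\xi^q)$ uniform on $(\mathbb S^{m-1})^q$,
$$\sup_\xi\|Q(\xi)\|\le A,\qquad \mathbb E\,Q(\xi)Q(\xi)^\top\preceq \frac AK\,\mathrm I_K,\qquad \mathbb E\|Q(\xi)\|^2\ge\frac1A .$$

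**Theorem 3.** *Let $1\le q\le p-1$, $m\le d/(2q)$ and $K\le m^q$. Suppose there is an $A$-flat map $Q:(\mathbb R^m)^q\to\mathbb R^K$ of rank at most $K$. Let $\max(Kd/m,\,d^{1.01})\le n\le c\,Kd$ and $k\ge2^p(p+1)K$. Then, with high probability, some $f\in\mathcal F_k(\psi)$ fits the data and has Lipschitz constant on the unit ball at most*
$$C\,(d/m)^{q/2}\sqrt{n/K}.$$

The tensor product $Q(\xi)=\xi^1\otimes\dots\otimes\xi^q$ is $1$-flat and has rank $K=m^q$. It gives the bound $C\sqrt{nd^q}/K$. With $q=1$ and $m=\lfloor ck\rfloor$, this is the upper bound in Theorem 1(a). With $q=p-1$, it is formula (1). To do better we need flat maps with $K$ much smaller than $m^q$.

### 3.2 From flat maps to networks

We regress on features of the form $x\otimes Q(x)$, as in tangent-kernel interpolation [MZ22]. We use the following case of [GLPT17, Theorem 2.1]. Fix $\eta\in(0,2]$, and let $X_1,\dots,X_n$ be independent random vectors with $\|X_i\|\le M$. Suppose that $\mathbb P(|X_i\cdot a|\ge t)\le2e^{-t^\eta}$ for all unit vectors $a$ and all $t>0$. Then for large $n$, with probability at least $1-1/n$, the off-diagonal part of their Gram matrix has operator norm at most
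$$C_\eta\,(M^2/n+M\sqrt n+n). \tag{2}$$

**Proof of Theorem 3.** The hypotheses imply $m\ge d^{0.01/q}$ and $n\le d^p$. Split $x=(x^0,x^1,\dots,x^q)$, where $x^1,\dots,x^q\in\mathbb R^m$ and $x^0$ has the remaining $d_0\ge d/2$ coordinates. Put
$$\Phi(x)=x^0\otimes Q(x^1,\dots,x^q),\qquad \mathcal S=\mathbb S^{d_0-1}\times(\mathbb S^{m-1})^q,\qquad \sigma=(Kd)^{-1/2}.$$

*Step 1: reduction.* Every function $\langle U,\Phi(x)\rangle$ is a sum of $K$ products of $q+1$ linear forms. By polarization, each product is a linear combination of $2^{q+1}$ powers $(w\cdot x)^{q+1}$. The finite differences of $\psi$ have every degree from $0$ to $p$, so $t^{q+1}$ is a linear combination of $\psi(t),\dots,\psi(t+p)$. Hence $\langle U,\Phi\rangle\in\mathcal F_k(\psi)$.

Let $\xi_i\in\mathcal S$ be obtained by normalizing the blocks of $x_i$. Write $\Phi_i=\Phi(\xi_i)$ and $\Phi(x_i)=(m/d)^{q/2}\tau_i\Phi_i$, where $\tau_i=(d/m)^{q/2}\prod_{j=0}^q\|x_i^j\|$. The $\xi_i$ are uniform on $\mathcal S$ and independent of the $\tau_i$. With high probability all $\tau_i\ge c$. We condition on such values, so that the $z_i=y_i/\tau_i$ are independent, symmetric and bounded.

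It suffices to find $U$ with
$$\langle U,\Phi_i\rangle=z_i\ \text{ for all } i,\qquad \sup_{\xi\in\mathcal S}|\langle U,\Phi(\xi)\rangle|\le C\sqrt{n/K}. \tag{3}$$
Indeed, $f=(d/m)^{q/2}\langle U,\Phi\rangle$ then fits the data, and multilinearity bounds each block of its gradient on the unit ball.

*Step 2: the Gram matrix.* For a unit vector $a$, flatness gives $\mathbb E\langle a,\Phi_1\rangle^2\le C\sigma^2$. A multilinear form $F$ on $\mathcal S$ satisfies $\|F\|_{L^r}\le r^{p/2}\|F\|_{L^2}$ for $r\ge2$. This follows from Gaussian hypercontractivity after factoring out the independent radii. Therefore
$$\mathbb P\big(|\langle a,\Phi_1\rangle|\ge C\sigma t\big)\le2\exp(-t^{2/p}). \tag{4}$$

Write the Gram matrix of the $\Phi_i$ as $H=D+E$, where $D$ is its diagonal. The function $\|Q\|^2$ is $C$-Lipschitz on $(\mathbb S^{m-1})^q$ and has mean at least $1/A$. By concentration, $D\succeq \mathrm I/(2A)$ with high probability. By (2) and (4), with high probability,
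$$\|E\|_{\mathrm{op}}\le C(1/n+\sigma\sqrt n+\sigma^2n)\le\frac1{4A},\qquad \max_{i,j}|E_{ij}|\le\sigma\log^Cd .$$
Here we used $n\le c\,Kd$ with $c$ small. In particular $\|H^{-1}\|_{\mathrm{op}}\le4A$.

Set $\lambda=H^{-1}z$ and $U=\sum_i\lambda_i\Phi_i$. The equalities in (3) then hold. We have $\lambda=D^{-1}z-D^{-1}EH^{-1}z$, and every row of $D^{-1}EH^{-1}$ has norm at most $\sigma\sqrt n\log^Cd$. Hoeffding's inequality in $z$ gives, with high probability,
$$\|\lambda\|_\infty\le C+\sigma\sqrt n\,\log^Cd. \tag{5}$$

*Step 3: the supremum.* Fix $\xi\in\mathcal S$ and put $X_i=\langle\Phi(\xi),\Phi_i\rangle$. Since $\|\Phi(\xi)\|\le A$ for *every* $\xi$, the $X_i$ satisfy a tail bound of the form (4).

Moreover, $X_i=(\xi^0\cdot\xi_i^0)\,\langle Q(\xi),Q(\xi_i)\rangle$. Given the other blocks, the second factor is a linear function of $\xi_i^1$ with norm at most $A^2$. The two factors are thus subgaussian at scales $C/\sqrt d$ and $C/\sqrt m$, and $X_i$ is subexponential at scale $C/\sqrt{dm}$.

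Fix a large constant $C_0$. By [Appendix B, Lemma 4], with probability at least $1-e^{-C_0d}$ we can write $X=u+v$, independently of $z$, with
$$\|u\|\le C\sigma\sqrt n,\qquad \|v\|_1\le C\sqrt{d/m}.$$
Now $\langle U,\Phi(\xi)\rangle=z\cdot H^{-1}u+\lambda\cdot v$. By Hoeffding's inequality, the first term is at most $C\sqrt d\,\sigma\sqrt n=C\sqrt{n/K}$ in absolute value, except with probability $e^{-C_0d}$. By (5) and $n\ge Kd/m$,
$$|\lambda\cdot v|\le C\sqrt{d/m}+\frac{\log^Cd}{\sqrt m}\sqrt{n/K}\le C\sqrt{n/K}.$$
Take a union bound over a product of $\frac1{2(q+1)}$-nets of the spheres, which has $e^{Cd}$ points. By multilinearity, the supremum over $\mathcal S$ is at most twice the maximum over this net. This proves (3). $\square$

### 3.3 Flat maps via subset convolution

Define
$$\chi(s)=s\ln6-(1-s)\ln(1-s),\qquad \theta_q=\frac{\ln6}{\chi\big(5/(6q)\big)}.$$
On $[0,5/6]$ the function $\chi$ is increasing and strictly concave, with $\chi(0)=0$ and $\chi(5/6)=\ln6$. Hence $\theta_q/q$ decreases with $q$. Numerically,
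$$\theta_2=1.6887\ldots,\quad\theta_3=2.4452\ldots,\quad\theta_4=3.2097\ldots,\quad\theta_5=3.9767\ldots$$
In particular $\theta_q<4q/5\le q-1$ for $q\ge5$.

**Theorem 4.** *Let $q\ge2$ and $\theta>\theta_q$. There is $A=A(q,\theta)$ with the following property. For all large $m$, and every power $K$ of $6$ with $m^\theta\le K\le m^q$, there is an $A$-flat map $(\mathbb R^m)^q\to\mathbb R^K$ of rank at most $K$.*

We first describe the tensor behind the construction. Write $K=6^N$ and $\Gamma=\{0,1,\dots,5\}^N$. Let $|\gamma|$ be the number of nonzero letters of a word $\gamma\in\Gamma$.

Draw $\gamma$ uniformly from $\Gamma$, and deal each of its nonzero letters to one of $q$ players, independently and uniformly. Let $\alpha_j\in\Gamma$ be the word with the letters of player $j$ in their positions and zeros elsewhere. The joint law is
$$\mu(\gamma,\alpha_1,\dots,\alpha_q)=6^{-N}q^{-|\gamma|}$$
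when the $\alpha_j$ have disjoint supports and sum to $\gamma$, and it is zero otherwise. Define
$$\mathcal A=\Big\{\alpha\in\Gamma:|\alpha|\ge\frac{5N}{6q}-2\sqrt N\Big\},\qquad T_{\gamma,\alpha_1,\dots,\alpha_q}=\sqrt{\mu(\gamma,\alpha_1,\dots,\alpha_q)}\ \prod_{j=1}^q\mathbf 1\{\alpha_j\in\mathcal A\}. \tag{6}$$
Each $|\alpha_j|$ is binomial with mean $5N/(6q)$. Chebyshev's inequality and a union bound give $3/4\le\|T\|_{\mathrm F}^2\le1$.

Number the indices of $T$ by $0,1,\dots,q$. For a partition $\mathcal P=(B_0,\dots,B_l)$ of $\{0,\dots,q\}$ with $0\in B_0$, set
$$\|T\|_{\mathcal P}=\sup\,\langle T,a_0\otimes\dots\otimes a_l\rangle,$$
where $a_i$ ranges over unit vectors indexed by $\Gamma^{B_i}$. Latała's inequality [La06, Theorem 1] states that, for independent standard Gaussian vectors $g_j$ and $r\ge2$,
$$\|\langle T,g_0\otimes\dots\otimes g_q\rangle\|_{L^r}\le C\sum_{\mathcal P}r^{(l+1)/2}\|T\|_{\mathcal P}. \tag{7}$$

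**Proof of Theorem 4.** With $s_i=5|B_i|/(6q)$, [Appendix A, Lemma 3] gives
$$\|T\|_{\mathcal P}^2\le\prod_{i=1}^l e^{-N\chi(s_i)}\big(6(1-s_i)\big)^{2q\sqrt N}. \tag{8}$$
For $B\subseteq[q]$, let $T_B$ be $T$ viewed as a matrix with rows indexed by $\Gamma^B$. For large $N$, (8) implies
$$\|T\|_{\mathcal P}^2\le m^{-l},\qquad \|T_B\|_{\mathrm{op}}^2\le K^{-|B|/q}. \tag{9}$$
The first bound holds because $\chi(s_i)\ge\ln 6/\theta_q>\ln6/\theta$ and $m\le6^{N/\theta}$. The second is trivial for $B=\emptyset$. For $B=[q]$ it is (8) with $s_1=5/6$. In the other cases, strict concavity gives $\chi(s_1)>\frac{|B|}q\ln6$, which absorbs the factor $e^{O(\sqrt N)}$.

Let $W_1,\dots,W_q$ be independent $K\times m$ standard Gaussian matrices, and put
$$Q_0(\xi)=T(\,\cdot\,,W_1\xi^1,\dots,W_q\xi^q),\qquad \Sigma=\mathbb E_\xi\,Q_0(\xi)Q_0(\xi)^\top .$$

*Step 1: the supremum.* For fixed $\xi$, the vectors $W_j\xi^j$ are independent standard Gaussians. With $r=m$, the left side of (7) is at least $c\sqrt m\,(\mathbb E\|Q_0(\xi)\|^m)^{1/m}$, as one sees by integrating $g_0$ first. By (9), the right side is at most $C\sqrt m$. Hence
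$$\mathbb E\|Q_0(\xi)\|^m\le C^m. \tag{10}$$
Markov's inequality and a net of size $C^m$ give $\sup_\xi\|Q_0(\xi)\|\le C$ with probability at least $1-e^{-m}$.

*Step 2: the covariance.* We claim that $\mathbb E\,\mathrm{Tr}\,\Sigma^2\le3^q/K$. Let $\tilde\xi$ be an independent copy of $\xi$, and put $g_j=W_j\xi^j$ and $\tilde g_j=W_j\tilde\xi^j$. Then
$$\mathbb E\,\mathrm{Tr}\,\Sigma^2=\mathbb E\langle Q_0(\xi),Q_0(\tilde\xi)\rangle^2=\sum_{\gamma,\delta\in\Gamma}\ \sum_{a,b,a',b'\in\Gamma^q}T_{\gamma,a}T_{\gamma,b}T_{\delta,a'}T_{\delta,b'}\prod_{j=1}^q\mathbb E\big[g_j(a_j)\tilde g_j(b_j)g_j(a_j')\tilde g_j(b_j')\big].$$
Since $\mathbb E(\xi^j\cdot\tilde\xi^j)^2=1/m$, Wick's formula evaluates the $j$-th expectation as
$$\mathbf 1\{a_j=a_j',\,b_j=b_j'\}+\tfrac1m\mathbf 1\{a_j=b_j',\,b_j=a_j'\}+\tfrac1m\mathbf 1\{a_j=b_j,\,a_j'=b_j'\}.$$

Expand the product into $3^q$ terms and fix one of them. Let $J$ be the set of $j$ for which the third option is chosen. Put $B=[q]\setminus J$ and $R=T_BT_B^\top$. After summing over $\gamma$, $\delta$ and the indices in $J$, the term is at most
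$$m^{-|J|}\sum_{a,b\in\Gamma^B}R_{a,b}\,R_{\pi(a,b)},$$
where the bijection $\pi$ exchanges $a_j$ and $b_j$ wherever the second option is chosen. By Cauchy–Schwarz, (9) and $m\ge K^{1/q}$, this is at most
$$m^{-|J|}\|R\|_{\mathrm F}^2\le m^{-|J|}\|R\|_{\mathrm{op}}\mathrm{Tr}\,R\le m^{-|J|}K^{-|B|/q}\le1/K .$$
This proves the claim.

*Step 3: flatness.* We have $\mathbb E\,\mathrm{Tr}\,\Sigma=\|T\|_{\mathrm F}^2\ge3/4$, and $\mathbb E(\mathrm{Tr}\,\Sigma)^2\le C$ by (10). By the Paley–Zygmund inequality, $\mathrm{Tr}\,\Sigma\ge1/2$ with probability at least $c$. Using Steps 1 and 2, we can therefore fix the $W_j$ so that
$$\sup_\xi\|Q_0(\xi)\|\le C,\qquad\mathrm{Tr}\,\Sigma\ge1/2,\qquad \mathrm{Tr}\,\Sigma^2\le C_1/K$$
for a constant $C_1$. The eigenvalues of $\Sigma$ above $4C_1/K$ sum to at most $1/4$. Let $\Pi$ be the orthogonal projection onto the other eigenspaces. Then $\Pi Q_0$ is $C$-flat.

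*Step 4: rank.* By [Appendix A, Lemma 1], $T$ is a limit of tensors $T^\varepsilon$ of rank at most $K$. Keep $\Pi$ and the $W_j$ fixed, and replace $T$ by $T^\varepsilon$. The resulting map has rank at most $K$. By continuity, it is $2C$-flat for small $\varepsilon$. $\square$

### 3.4 The upper bounds in Theorems 1(b) and 2

In both cases, let $K$ be the largest power of $6$ below $c_0k$, where $c_0=c_0(p)$ is small.

For Theorem 1(b), take $q=\lceil\log_dk\rceil\le p-1$ and $m=\lfloor d/(2q)\rfloor$. Then $K\le m^q$ and $Kd/m\le k\le n$. The hypothesis on $k$ and the values of $\theta_q$ show that $\log_dk$ exceeds $\theta_q$ by at least a positive constant. So $K\ge m^\theta$ for some fixed $\theta>\theta_q$ and all large $d$. Theorems 3 and 4 give $L_k\le C\sqrt{n/k}$.

For Theorem 2, take
$$q=p-1,\qquad \theta=q/1.18,\qquad m=\min\big(\lfloor d/(2q)\rfloor,\lfloor K^{1/\theta}\rfloor\big).$$
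Here $\theta>\theta_q$, because $\theta_q/q\le\theta_2/2<1/1.18$. For large $d$ we have $m^\theta\le K\le m^q$ and $Kd/m\le d^q\le n$. Theorems 3 and 4 apply, and $(d/m)^{q/2}\le C\max(1,\,d^{q/2}k^{-0.59})$. $\square$

## 4 Lower bounds

Sections 4.1 and 4.2 complete the proof of Theorem 1. In both we assume $d^{1.01}\le n\le d^p$ and $k\ge n/d$, so that $k\to\infty$. Section 4.3 shows that cancellation is necessary. We write $\bar f$ for the mean of $f$ on the sphere.

### 4.1 Arbitrary width

For polynomially bounded weights and up to a logarithm, the next bound is the law of [BS21].

**Theorem 5.** *With high probability, $L_k\ge c\sqrt{n/k'}$, where $k'=\min(k,d^{p-1})$.*

**Proof.** Parametrize $\mathcal F_k(\psi)$ by the weights or by the monomial coefficients, whichever are fewer. This takes $V\le Ck'd$ parameters. Apply [Appendix B, Lemma 6] to $\{f\in\mathcal F_k(\psi):\mathrm{Lip}(f)\le1\}$, with $R\le\sqrt n$ and $t=\sqrt{k'}$. By scaling, with high probability every interpolant $f$, with $L=\mathrm{Lip}(f)$, satisfies
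$$n=\sum_iy_if(x_i)\le CL\sqrt{nk'}+|\bar f|\,\Big|\sum_iy_i\Big|.$$
With high probability, $|\sum_iy_i|\le\sqrt{nk'}$ and both labels occur. Then $L\ge1$ and $|\bar f|\le1+2L\le3L$. Hence $n\le CL\sqrt{nk'}$. $\square$

### 4.2 Narrow networks

**Theorem 6.** *If $k\le d$, then with high probability $L_k\ge c\sqrt{nd}/k$.*

**Proof.** By Theorem 5 we may assume $k\le d/2$. Let $f\in\mathcal F_k(\psi)$ and $L=\mathrm{Lip}(f)$. There is an orthogonal projection $P$ of rank $k$ with $f(x)=f(Px)$. It maps the sphere onto the whole unit ball of its range, so $|f-f(0)|\le2L$ on the unit ball.

Restricting to lines through the origin and polarizing, we see that the homogeneous parts of $f-f(0)$ are given by tensors of operator norm at most $CL$. Write $f=h+\tilde f$, where $h(x)=v\cdot x+v_0$ is the affine part. On the sphere,
$$|\tilde f(x)|\le CL\|Px\|^2,\qquad\|\nabla\tilde f(x)\|\le CL\|Px\|. \tag{11}$$
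The standard bound on a sample covariance matrix gives, both in expectation and with high probability,
$$\sup_P\sum_i\|Px_i\|^2\le k\,\Big\|\sum_ix_ix_i^\top\Big\|_{\mathrm{op}}\le Cnk/d. \tag{12}$$
With high probability we also have $|\sum_iy_i|\le\sqrt{nd}$ and $\|\sum_iy_ix_i\|\le2\sqrt n$.

Apply Lemma 6 to the functions $\tilde f/(CL)$, with $V=k(d+2)$, $R\le C\sqrt{nk/d}$ and $t=k$. By (11), the mean of $\tilde f$ is at most $CLk/d$ in absolute value. So, with high probability, for all $f$,
$$\sum_iy_i\tilde f(x_i)\le CLk\sqrt{n/d}. \tag{13}$$

It remains to treat $h$. The set $\{x:|h(x)|\ge c(\|v\|/\sqrt d+|v_0|)\}$ has measure at least $c$. Such sets form a class of VC dimension $O(d)=o(n)$. With high probability, therefore, each of them contains $cn$ data points.

If $f$ fits the data, then (11) and (12) give $\frac1n\sum_i|h(x_i)|\le1+CLk/d$. Consequently $\|v\|/\sqrt d+|v_0|\le C(1+Lk/d)$, and
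$$\sum_iy_ih(x_i)\le C\sqrt{nd}\,(1+Lk/d).$$
Adding (13) yields $n\le C\sqrt{nd}+CLk\sqrt{n/d}$. Since $\sqrt{nd}=o(n)$, the claim follows. $\square$

### 4.3 Networks without cancellation

The next statement uses the duality argument of [BLN21, Theorem 5].

**Theorem 7.** *Let $p\ge3$ and $d^{p-1}\le n\le d^p$. With high probability, every $f(x)=\sum_\ell a_\ell(w_\ell\cdot x)^p$ that fits the data satisfies*
$$\sum_\ell|a_\ell|\,\|w_\ell\|^p\ge c\sqrt{n\,d^{p-1}}.$$

**Proof.** Put $\Omega=\sum_iy_ix_i^{\otimes p}$. For fixed unit vectors $e_1,\dots,e_p$, Lemma 4 applies to $X_i=\prod_j(e_j\cdot x_i)$ with $\sigma=Cd^{-p/2}$ and $\rho=C/d$. Hoeffding's inequality and a net, as in Step 3 of Section 3.2, give
$$\|\Omega\|_{\mathrm{op}}\le C\sqrt{n/d^{p-1}}+C\le C\sqrt{n/d^{p-1}}.$$
Finally, $n=\sum_\ell a_\ell\langle\Omega,w_\ell^{\otimes p}\rangle\le\|\Omega\|_{\mathrm{op}}\sum_\ell|a_\ell|\|w_\ell\|^p$. $\square$

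Thus (1) is a valid lower bound, up to a constant, whenever $|a_\ell|\|w_\ell\|^p\le C\,\mathrm{Lip}(f)$ for every $\ell$. For $\psi(t)=t^p$ and $n\ge d^{p-1}$, the networks of Theorem 1(b) have $q=p-1$ and need no biases. Any such optimal network must contain a neuron that is steeper than the whole network by a factor $c\sqrt{d^{p-1}/k}$.

## Appendix A. Results on the convolution tensor

In this appendix $T$ is the tensor (6). The first lemma is the inclusion–exclusion argument of [BHKK07], adapted to our alphabet.

**Lemma 1.** *$T$ is a limit of tensors of rank at most $6^N$.*

**Proof.** Write $\alpha\preceq\delta$ if $\alpha$ is obtained from $\delta$ by replacing some letters with $0$. Put $T^\varepsilon=\sum_{\delta\in\Gamma}v_\delta\otimes z_\delta^{\otimes q}$, where
$$v_\delta(\gamma)=\frac{(-1)^{|\gamma|-|\delta|}\,\mathbf 1\{\delta\preceq\gamma\}}{\varepsilon^{|\gamma|}\sqrt{6^Nq^{|\gamma|}}},\qquad z_\delta(\alpha)=\varepsilon^{|\alpha|}\,\mathbf 1\{\alpha\in\mathcal A,\ \alpha\preceq\delta\}.$$
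Consider the sum of $(-1)^{|\gamma|-|\delta|}$ over those $\delta$ with $\alpha_j\preceq\delta\preceq\gamma$ for all $j$. It equals $1$ if all $\alpha_j\preceq\gamma$ and their supports cover the support of $\gamma$. Otherwise it equals $0$.

In the first case, the entry of $T^\varepsilon$ carries the factor $\varepsilon^{\sum_j|\alpha_j|-|\gamma|}$. The exponent is nonnegative, and it vanishes exactly when the supports are disjoint. So $T^\varepsilon\to T$ as $\varepsilon\to0$. $\square$

Fix a partition $\mathcal P=(B_0,\dots,B_l)$ with $0\in B_0$, and recall that $s_i=5|B_i|/(6q)$ for $i\ge1$. Draw $(\gamma,\alpha_1,\dots,\alpha_q)$ from $\mu$, and let $Z_i$ be the subtuple indexed by $B_i$. The next lemma is a product-measure relative of the permanent inequalities of Carlen, Lieb and Loss [CLL06] and Roos [Ro17].

**Lemma 2.** *For all nonnegative functions $f_0,\dots,f_l$,*
$$\mathbb E\prod_{i=0}^lf_i(Z_i)\le\prod_{i=0}^l\big(\mathbb Ef_i(Z_i)^2\big)^{1/2}.$$

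**Proof.** The $N$ positions are independent. If the inequality holds for one position, we apply it to the last position with the others fixed. We then apply induction to the functions $(\mathbb E_{\text{last}}f_i^2)^{1/2}$. So assume $N=1$. We may also assume $l\ge1$.

For $i\ge1$, let $\mathcal E_i$ be the event that the letter is nonzero and is dealt to a player in $B_i$. These events are disjoint and have probabilities $s_i$. Let $\mathcal E$ be their union and $s=\sum_{i\ge1}s_i$. Outside $\mathcal E_i$ we have $Z_i=0$. Put
$$u_i=f_i(0),\quad v_i^2=\mathbb E[f_i^2\mid\mathcal E_i]\quad(i\ge1),\qquad u_0^2=\mathbb E[f_0^2\mid\mathcal E^c],\quad v_0^2=\mathbb E[f_0^2\mid\mathcal E].$$
The law of $Z_0$ given $\mathcal E_i$ does not depend on $i$. Cauchy–Schwarz on each event therefore gives
$$\mathbb E\prod_{i=0}^lf_i\le(1-s)u_0u+sv_0v\le(\mathbb Ef_0^2)^{1/2}\big((1-s)u^2+sv^2\big)^{1/2},$$
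where, with all indices in $[l]$,
$$u=\prod_iu_i,\qquad v=\frac1s\sum_is_iv_i\prod_{j\ne i}u_j .$$

It remains to prove
$$(1-s)u^2+sv^2\le\prod_{i=1}^l\big((1-s_i)u_i^2+s_iv_i^2\big).$$
For $l=1$ this is an equality. For $l=2$, the right side minus the left side is
$$s_1s_2\Big[(u_1u_2-v_1v_2)^2+\frac{1-s}{s}(v_1u_2-u_1v_2)^2\Big]\ge0 .$$
For $l>2$, replace the first two triples $(s_i,u_i,v_i)$ by the single triple
$$\Big(s_1+s_2,\ u_1u_2,\ \frac{s_1v_1u_2+s_2u_1v_2}{s_1+s_2}\Big).$$
This preserves $(s,u,v)$. By the case $l=2$, it does not increase the right side. Induction finishes the proof. $\square$

**Lemma 3.** *Inequality (8) holds for every partition $\mathcal P$.*

**Proof.** Let $\mu_i$ be the law of $Z_i$. In the definition of $\|T\|_{\mathcal P}$ we may take each $a_i$ nonnegative and supported on the support of $\mu_i$. Write $a_i=\sqrt{\mu_i}\,f_i$, so that $\mathbb Ef_i(Z_i)^2=1$. Then
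$$\langle T,a_0\otimes\dots\otimes a_l\rangle=\mathbb E\Big[\sqrt\Lambda\ \prod_{j=1}^q\mathbf 1\{\alpha_j\in\mathcal A\}\prod_{i=0}^lf_i(Z_i)\Big],\qquad \Lambda=\frac{\prod_{i=0}^l\mu_i(Z_i)}{\mu(\gamma,\alpha_1,\dots,\alpha_q)}.$$
By Lemma 2, it suffices to bound $\Lambda$ when all $\alpha_j\in\mathcal A$.

Let $r_i$ be the number of letters dealt to players in $B_i$. Then
$$\mu=6^{-N}q^{-(r_0+\dots+r_l)},\qquad\mu_0(Z_0)\le6^{-N}q^{-r_0},\qquad\mu_i(Z_i)=(6q)^{-r_i}(1-s_i)^{N-r_i}\quad(i\ge1).$$
Hence
$$\Lambda\le\prod_{i=1}^l(1-s_i)^N\big(6(1-s_i)\big)^{-r_i}.$$
We have $6(1-s_i)\ge1$, and $r_i\ge s_iN-2q\sqrt N$ when all $\alpha_j\in\mathcal A$. Substituting this bound on $r_i$ gives (8). $\square$

## Appendix B. Results on random vectors

**Lemma 4.** *Let $d^{1.01}\le n\le d^p$. Let $X_1,\dots,X_n$ be i.i.d. real random variables with $\mathbb P(|X_i|\ge\sigma t)\le2\exp(-t^{2/p})$ for all $t>0$, and with $\mathbb Ee^{2|X_i|/\rho}\le4$. For every $C_0$ there is $C$ such that, for large $d$ and with probability at least $1-e^{-C_0d}$,*
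$$X=u+v,\qquad\|u\|\le C\sigma\sqrt n,\qquad\|v\|_1\le C\rho d,$$
*where $u$ and $v$ are functions of $X$.*

**Proof.** Let $\tau=\sigma\sqrt{n/d}$, $u_i=X_i\mathbf 1\{|X_i|\le\tau\}$ and $v=X-u$. The variables $u_i^2/\tau^2$ lie in $[0,1]$ and have mean at most $Cd/n$. So $\mathbb E\exp(\|u\|^2/\tau^2)\le e^{Cd}$.

Also $\mathbb P(|X_i|>\tau)\le2\exp(-d^{0.01/p})\le1/(4n^2)$. By Cauchy–Schwarz, $\mathbb Ee^{|v_i|/\rho}\le1+1/n$, and thus $\mathbb E\exp(\|v\|_1/\rho)\le e$. Apply Markov's inequality to both exponential moments. $\square$

We next use Warren's theorem [Wa68]: $h\ge V$ real polynomials of degree at most $r$ in $V$ variables realize at most $(4erh/V)^V$ sign vectors in $\{\pm1\}^h$.

**Lemma 5.** *Let $\mathcal K$ lie in the image of a polynomial map of degree at most $p+1$ on $\mathbb R^V$, and let $g$ be a standard Gaussian vector. Then*
$$\mathbb E\sup_{z\in\mathcal K}|g\cdot z|\le C\sqrt V\,\sup_{z\in\mathcal K}\|z\|.$$

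**Proof.** Take $M$ nonzero points of $\mathcal K$ whose directions are $\varepsilon$-separated, with $\varepsilon\le1$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. Hence some $h=V+\lceil2\pi\varepsilon^{-1}\ln M\rceil$ hyperplanes give the points distinct sign vectors.

By Warren's theorem, $t=(\ln M)/V$ satisfies $e^t\le C(1+t/\varepsilon)$. So $\ln M\le CV\ln(2/\varepsilon)$. Dudley's entropy integral for the set of directions gives the claim. $\square$

**Lemma 6.** *Let $n\le d^p$. Let $\mathcal G$ be a set of polynomials on $\mathbb R^d$ whose coefficient vectors lie in the image of a polynomial map of degree at most $p+1$ on $\mathbb R^V$. Suppose their spherical gradients satisfy $\|\nabla_{\mathbb S}f\|\le1$, and put*
$$R=\mathbb E\sup_{f\in\mathcal G}\Big(\sum_i\|\nabla_{\mathbb S}f(x_i)\|^2\Big)^{1/2}.$$
*Then, for large $d$ and with probability at least $1-e^{-ct^2}$,*
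$$\sup_{f\in\mathcal G}\sum_iy_i\big(f(x_i)-\bar f\big)\le CR\sqrt{V/d}+t\sqrt{n/d}.$$

**Proof.** Fix the labels. The supremum is a $\sqrt n$-Lipschitz function on the Riemannian product $(\mathbb S^{d-1})^n$. By concentration on products of spheres, it suffices to bound its mean by $CR\sqrt{V/d}$.

Write $x_i=g_i/\|g_i\|$ with $g=(g_i)_{i\in[n]}$ standard Gaussian, and put $F_f(g)=\sum_iy_if(g_i/\|g_i\|)$. We use the Maurey–Pisier argument [Pi86]. Let $g'$ be an independent copy of $g$, and consider the path $g\sin\phi+g'\cos\phi$ for $0\le\phi\le\pi/2$. Almost surely no block vanishes along it. At each time, its position and velocity are distributed as $(g,g')$. Thus
$$\mathbb E\sup_f\big(F_f(g)-\mathbb EF_f\big)\le\mathbb E\sup_f\big(F_f(g)-F_f(g')\big)\le\frac\pi2\,\mathbb E\sup_f\nabla F_f(g)\cdot g'.$$

For fixed $g$, the vector $\nabla F_f(g)=\big(y_i\nabla_{\mathbb S}f(x_i)/\|g_i\|\big)_i$ is linear in the coefficients of $f$, so Lemma 5 applies. The norms $\|g_i\|$ are independent of the $x_i$. The right side is therefore at most $C\sqrt V\,R\;\mathbb E\max_i\|g_i\|^{-1}$. Finally,
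$$\mathbb E\max_i\|g_i\|^{-1}\le\big(n\,\mathbb E\|g_1\|^{-d/2}\big)^{2/d}\le C/\sqrt d. \qquad\square$$
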